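# Hardness of Amplifying δ in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A private algorithm for a statistical task with moderately small δ can be turned into one with arbitrarily small δ, at a sample cost polylogarithmic in 1/δ. Whether this can be done in polynomial time was left open by Blanc, Pires and Pitassi. We show that it cannot, under the standard SXDH assumption, even for distribution-free improper PAC learning. For any polynomial $D$ we give a concept class for which the least δ attainable in polynomial time from $N\gtrsim\log D$ examples is $\Theta(1/(DN))$, while unbounded learners attain $e^{-\Omega(N)}$. Subsampling is therefore an optimal efficient amplifier. Under a subexponential assumption, a second task shows that even a negligible δ cannot be improved by a superpolynomial factor.

## 1. Introduction

A basic question about $(\epsilon,\delta)$-differential privacy [1] is how much it costs to make δ small. A value $\delta\ll1/n$ is the minimum requirement for a sample of size $n$, and one usually wants δ to be cryptographically small. Running an algorithm on $n$ random records out of $N$ is efficient, but it only multiplies δ by $n/N$ [2, 3]. Bun, Livni and Moran [4] asked for an explicit way to amplify private PAC learners. Bun et al. [5] gave one for every statistical task with a finite output space. It turns an $(O(1),O(n^{-3}))$-private algorithm into an $(\epsilon,\delta)$-private one using $\mathrm{poly}(n,\log(1/\delta))/\epsilon$ samples. Their procedure passes through replicability, and they showed that this route cannot be made efficient in general. Blanc, Pires and Pitassi [6, Section 4] state as open whether any efficient amplification exists.

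In this work we answer the question negatively and find the best efficient rate, which is that of subsampling. Our learning problem can be solved with any one of $D$ keys. Public checks guarantee, on every database, that at least $D-1$ of these keys can be released safely. The remaining key may identify a training example, and no efficient learner can tell which key it is.

Earlier hardness results for query release [7, 8, 9, 10] and PAC learning [11] exclude efficient privacy at an inverse-polynomial δ. They supply no efficient private algorithm to be amplified. The task in [12] has an efficient algorithm, but its privacy is only computational. We need both sides for a single task, and we build them from known tools. The tracing argument follows [13], in the single-index form of [9, 10], with the second-moment step of [8]. The encryption scheme is that of [14], with hidden key components in the style of [15]. We use Groth–Sahai proofs [16] with correlated reference strings as in [17, 18], and we certify examples as in [11]. Our second task combines the proof-producing task of [12] with the rare extraction of [19].

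## 2. Preliminaries

### 2.1 Differential Privacy and Learning

Two databases of equal length are *neighbors* if they differ in one record.

**Definition 1.** A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $S,S'$ and all events $E$,
$$\mathbb P(\mathcal M(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(S')\in E)+\delta .$$

The same inequality then holds for the expectation of any $[0,1]$-valued function of the output. Post-processing preserves privacy, and the parameters of independent mechanisms add [1].

A *statistical task* is a family of distributions, each with a set of valid outputs. An algorithm receives i.i.d. records and must return a valid output. In *PAC learning* of a class $\mathcal C$, the records are $(X,f(X))$, where $f\in\mathcal C$ and the distribution of $X$ is arbitrary. An $(\alpha,\beta)$-learner returns, with probability at least $1-\beta$, a hypothesis $h$ with $\mathbb P(h(X)\ne f(X))\le\alpha$. The hypothesis may be any Boolean circuit. Privacy is required on all databases.

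All objects are indexed by a size parameter λ. An algorithm is *efficient* if its sample size and its running time on every input are polynomial in λ. Our lower bounds also cover nonuniform algorithms. We allow exact sampling from the elementary finite distributions used below. Simulating them with fair coins adds only an exponentially small term to δ.

### 2.2 Bilinear Groups

Let $\mathbb G_1,\mathbb G_2,\mathbb G_T$ be groups of prime order $q>2^\lambda$, determined by λ, with an efficient nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique, efficiently recognizable encodings of a fixed length.

For a matrix $\mathbf A$ over $\mathbb Z_q$, we write $[\mathbf A]_\iota$ for the matrix of elements of $\mathbb G_\iota$ whose discrete logarithms are $\mathbf A$. Known linear maps can be applied inside the brackets, and the pairing computes $[\mathbf A\mathbf B]_T$ when one factor is given in $\mathbb G_1$ and the other in $\mathbb G_2$. Random scalars are uniform in $\mathbb Z_q$ and independent unless stated otherwise.

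**Assumption 1 (SXDH).** For $\iota=1,2$, polynomial-size circuits have negligible advantage in distinguishing $[a,r,ar]_\iota$ from a uniform triple.

**Assumption 2 (used only in Theorem 4).** For some $c\in(0,1)$, this advantage is at most $2^{-\lambda^c}$ for all large λ.

By a hybrid argument, for any fixed vector $\mathbf t$ of polynomial length,
$$[a,\ \mathbf r,\ a\mathbf r+\mathbf t]_\iota\quad\text{is indistinguishable from uniform.}\tag{1}$$

#### 2.2.1 Reference Matrices and Span Proofs

A *reference matrix* and its shifts have the form
$$\mathbf U=\begin{pmatrix}1&u_1\\u_2&u_3\end{pmatrix},\qquad \mathbf U_j=\begin{pmatrix}1&u_1\\u_2&u_3+j\end{pmatrix}.$$
Since $\det\mathbf U_j=\det\mathbf U+j$, at most one of $\mathbf U_1,\dots,\mathbf U_D$ is singular when $D<q$. Let $\mathcal U(\Delta)$ be the distribution with random $u_1,u_2$ and $u_3=u_1u_2+\Delta$. By (1), $[\mathbf U]_\iota$ hides $\Delta$.

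The following proof system is a special case of [16]. Suppose $\mathbf A$ and $\mathbf t$ are given in one of $\mathbb G_1,\mathbb G_2$, and $\mathbf U$ is given in the other. A prover who knows $\mathbf s$ with $\mathbf t=\mathbf A\mathbf s$ draws a random vector $\mathbf r$. The *span proof* consists of $\mathbf C=(\mathbf r\ \ \mathbf s)\mathbf U$ in the group of $\mathbf U$, and $\boldsymbol\pi=\mathbf A\mathbf r$ in the group of $\mathbf A$. The verifier uses the pairing to check
$$\mathbf A\mathbf C=(\boldsymbol\pi\ \ \mathbf t)\,\mathbf U.\tag{2}$$

**Property I.** *If $\mathbf U$ is invertible and (2) holds, then $\mathbf t$ lies in the column span of $\mathbf A$.*

This follows by multiplying (2) by $\mathbf U^{-1}$.

**Property II.** *If $\mathbf U$ is singular, then knowledge of $u_2$ suffices to simulate a proof for any $\mathbf t$. When $\mathbf t=\mathbf A\mathbf s$, simulated and honest proofs have the same distribution.*

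Indeed, take $\mathbf C=\mathbf r'(1,u_1)$ and $\boldsymbol\pi=\mathbf A\mathbf r'-u_2\mathbf t$ for random $\mathbf r'$. An honest proof has this form with $\mathbf r'=\mathbf r+u_2\mathbf s$.

#### 2.2.2 Keys and Ciphertexts

Let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\mathbb Z_q^{d+1}$. A *public key* is
$$\mathsf{pk}=\big([\mathbf x]_1,\ [\mathbf y]_1,\ [\mathbf v]_2,\ [\mathbf y^\top\mathbf v]_2\big),\qquad \mathbf x\in\mathbb Z_q^{d+1},\quad \mathbf y,\mathbf v\in\mathbb Z_q^3 .$$
A random public key has random $\mathbf x,\mathbf y$ and $\mathbf v=(1,a_1,a_2)$ with random $a_1,a_2$. The *key* with head $\boldsymbol\theta\in\mathbb Z_q^{d+1}$ and tail $\mathbf z\in\mathbb Z_q^3$ is
$$K(\boldsymbol\theta,\mathbf z)=[\mathbf z,\ \mathbf x^\top\boldsymbol\theta+\mathbf y^\top\mathbf z]_2 .$$
The pairing can check that a string is a public key, and that a string is a key with a given head.

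A key is *clean* if $\mathbf z\in\mathrm{span}(\mathbf v)$, and *fresh* if $\mathbf z=r\mathbf v$ for random $r$. Keys are linear in $(\boldsymbol\theta,\mathbf z)$, and $\mathsf{pk}$ contains $K(\mathbf 0,\mathbf v)$. Adding a random multiple of $K(\mathbf 0,\mathbf v)$ therefore turns any clean key into a fresh one. We call this *refreshing*.

For $m\in\mathbb Z_q$, $\mathbf w\in\mathbb Z_q^3$ and random $s$, define the ciphertext
$$\mathrm{Enc}(m,\mathbf w)=[s,\ sx_0+m,\ s\mathbf y+\mathbf w]_1 ,$$
which can be computed from $\mathsf{pk}$. A key with head $\mathbf e_0$ *decrypts* it to
$$\big[(sx_0+m)+(s\mathbf y+\mathbf w)^\top\mathbf z-s(x_0+\mathbf y^\top\mathbf z)\big]_T=[m+\mathbf w^\top\mathbf z]_T .\tag{3}$$

## 3. Main Results

We give two constructions, both with an integer parameter $1\le D<q$. The first is a PAC learning problem. The second is a search task in which $D$ may be superpolynomial.

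### 3.1 Construction I

Let $D$ be polynomially bounded, and let $d$ be the bit length of an element of $\mathbb G_1^2$. A *parameter string* is
$$\mathsf{pp}=\big([\mathbf U]_1,\ [\mathbf U']_2,\ [\zeta]_1,\ \mathsf{pk}_1,\dots,\mathsf{pk}_D\big),$$
where $\mathbf U,\mathbf U'$ are reference matrices and $\zeta\in\mathbb Z_q$. We call $j\in\{1,\dots,D\}$ a *branch*. An example consists of a parameter string and the following items.

1. A *name* $\mu\in\mathbb G_1^2$, also read as a string in $\{0,1\}^d$, and ciphertexts $c_1,\dots,c_D$.
2. A span proof under $\mathbf U'$ that, for some $m,s_0,\dots,s_D$, the name is $[s_0,s_0\zeta+m]_1$ and each $c_j$ is $\mathrm{Enc}(m,\mathbf 0)$ under $\mathsf{pk}_j$ with randomness $s_j$. This statement is linear in $(m,s_0,\dots,s_D)$. We call its proof the *consistency proof*.
3. For each branch $j$ and each $1\le k\le d$, a key under $\mathsf{pk}_j$ with head $\mathbf e_k-\mu_k\mathbf e_0$, and a span proof under $\mathbf U_j$ that this key is clean.

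An example is *well formed* if all its public keys, keys and proofs pass their checks. The heads in one example do not span $\mathbf e_0$. Two examples with different names yield a key with head $\mathbf e_0$ by subtraction.

The class $\mathcal C_D$ contains one concept $f_{\mathsf{pp}}$ for each parameter string in which $\mathbf U',\mathbf U_1,\dots,\mathbf U_D$ are all invertible. We set $f_{\mathsf{pp}}(X)=1$ exactly when $X$ is well formed, has parameter string $\mathsf{pp}$, and has a name of the form $[s_0,s_0\zeta+1]_1$. Given ζ, the concept can be evaluated in polynomial time.

**Theorem 1 (Privacy).** *Let $\epsilon>0$, $\alpha,\beta\in(0,1)$, and let $\tau\ge1$ be an integer. For every even $N\ge64\alpha^{-2}(\tau+\ln(1/\beta))$, the class $\mathcal C_D$ has an $(\alpha,\beta)$-learner that uses $N$ examples, runs in time $\mathrm{poly}(\lambda,N)$, and is $(\epsilon,\delta)$-differentially private with*
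$$\delta=2e^{-\epsilon\tau/2}+\frac1{D\tau}.\tag{4}$$
*Without the limit on running time, the second term can be dropped.*

**Theorem 2 (Hardness).** *Suppose Assumption 1 holds and $\epsilon=O(\log\lambda)$. Let an efficient $(\epsilon,\delta)$-differentially private algorithm use $N$ examples and have expected error at most $1/2-\gamma$ for every concept in $\mathcal C_D$ and every distribution. Then*
$$\delta\ \ge\ \frac{\gamma}{DN}-\lambda^{-\omega(1)} .$$

Fix constants $\epsilon,\alpha,\beta$ with $\alpha+\beta<1/2$, and let $N$ be polynomially bounded and at least a large constant times $\log(2D)$. Taking $\tau=\Theta(N)$, the two theorems show that the least δ of an efficient learner is $\Theta(1/(DN))$. An unbounded learner attains $e^{-\Omega(N)}$.

**Corollary 1 (No efficient amplification).** *Suppose Assumption 1 holds, and fix constants $\epsilon_0>0$ and $\beta\in(0,1)$. Some class has an efficient $(\epsilon_0,\delta_0)$-private $(1/10,\beta)$-learner that uses $n=\Theta(\log\lambda)$ examples, with $\delta_0=e^{-\Omega(n)}$. For the same class, every efficient $(O(\log\lambda),\delta)$-private $(1/10,1/3)$-learner with $N$ examples has*
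$$\delta=\Omega(\delta_0\,n/N).$$
*In particular, no efficient learner for it has negligible δ.*

To see this, take $D=\lambda$ and $\tau=\lceil4\epsilon_0^{-1}\ln\lambda\rceil$ in Theorem 1, so that $\delta_0=\Theta(1/(\lambda n))$. Then apply Theorem 2 with $\gamma=1/15$. An amplifier running in time $\mathrm{poly}(\lambda,n,\log(1/\delta))$ would contradict the corollary at $\delta=2^{-\lambda}$. This holds even if the amplifier reads the code of the original learner and is tailored to the task.

### 3.2 Construction II

In Construction I the initial δ is exponentially small in the sample size, but it is not negligible in λ. We now show that starting from a negligible δ does not help either.

Take $d=0$ and $\mathsf{pp}=(\mathsf{pk},[\mathbf U]_2)$, and write $\tilde{\mathbf y}=(-\mathbf y,1)$. Then $[\boldsymbol\kappa]_2\in\mathbb G_2^4$ is a key with head $\mathbf e_0$ exactly when $\tilde{\mathbf y}^\top\boldsymbol\kappa=x_0$.

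The task $\mathcal T_D$ has one distribution for each $\mathsf{pp}$. A record consists of $\mathsf{pp}$ and a fresh key with head $\mathbf e_0$. An output $(j,[\mathbf C]_2,[\boldsymbol\pi]_1)$, with $1\le j\le D$, $\mathbf C\in\mathbb Z_q^{4\times2}$ and $\boldsymbol\pi\in\mathbb Z_q^{1\times2}$, is valid if
$$\tilde{\mathbf y}^\top\mathbf C=(0,x_0)+\boldsymbol\pi\,\mathbf U_j .\tag{5}$$
Such an output is a Groth–Sahai proof of possession of a key. Its validity can be checked efficiently from $\mathsf{pp}$.

**Theorem 3 (Privacy).** *For every $\epsilon>0$, integer $\tau\ge1$ and $N>3\tau$, an algorithm with $N$ records solves $\mathcal T_D$ with probability one in time $\mathrm{poly}(\lambda,N)$, and is $(\epsilon,\delta)$-differentially private with δ as in (4). Without the limit on running time, the second term of (4) can be dropped.*

**Theorem 4 (Hardness).** *Suppose Assumption 2 holds, $D\le2^{\lambda^c/3}$ and $\epsilon=O(\log\lambda)$. If an efficient $(\epsilon,\delta)$-differentially private algorithm with $N$ records solves $\mathcal T_D$ with probability at least a constant $\gamma>0$, then $\delta\ge\gamma/(3DN)$ for all large λ.*

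For instance, with $D=\lfloor2^{\lambda^c/3}\rfloor$ and constant ε, the negligible value $\delta=1/D$ is attained efficiently from $O(\log D)$ records. No efficient algorithm improves it by a superpolynomial factor.

**Remark 1.** A cryptographic assumption is to be expected, since the only inefficient step in [5] becomes tractable if one-way functions do not exist. Our results concern general amplification and do not restrict particular mechanisms such as Gaussian noise addition. We leave open whether a negligible δ can be amplified further in the special case of improper PAC learning.

## A. Appendix: Privacy Proofs

Both algorithms use the following procedure, whose first step is a standard thresholded histogram [20]. Its input is a list of items, each of which determines at most one *vote*.

1. For each vote that occurs, add to its count an independent integer $Z\in[-\tau,\tau]$ with $\mathbb P(Z=z)\propto e^{-\epsilon|z|/2}$. Release the vote if the sum exceeds $2\tau$. Let $\mathcal V$ be the set of released votes.
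2. Using only $\mathcal V$, either return a function of $\mathcal V$ or select some $V\in\mathcal V$. In the latter case, draw a uniform item $I$ with vote $V$ and a uniform branch $j$, and return the output of a randomized map $F(I,j)$.

A released vote has count above τ, and every vote with count above $3\tau$ is released.

**Lemma 1.** *The set $\mathcal V$ is $(\epsilon,2e^{-\epsilon\tau/2})$-differentially private. Suppose that for each selectable vote $V$, and all but at most one $j$, the law of $F(I,j)$ is the same for all possible items $I$ with vote $V$. Then the procedure is $(\epsilon,\delta)$-differentially private with δ as in (4).*

**Proof:** A vote with count zero would never be released, so we may regard noise as added to every possible vote. The laws of $Z$ and $Z\pm1$ have ratio at most $e^{\epsilon/2}$ on their common support, and the remaining point has mass at most $e^{-\epsilon\tau/2}$. Replacing an item changes at most two counts, each by one. This proves the first claim.

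Let $S,S'$ be neighbors, and fix a set $\mathcal V$ that is possible under $S$ and leads to the selection of $V$. More than τ items of $S$ have vote $V$. The corresponding list in $S'$ differs by at most one insertion, deletion or replacement. The two laws of $I$ are thus within $1/\tau$ in total variation.

The choice of $I$ affects the law of the output for at most one $j$. Hence the second steps under $S$ and $S'$ are within $1/(D\tau)$ in total variation. Finally, the first step on $S$ followed by the second step for $S'$ is a fixed post-processing of $\mathcal V$, to which the first claim applies. ∎

### A.1 Construction I (Theorem 1)

**Proof:** The items are the $N/2$ consecutive pairs of labeled examples. A pair votes only if both examples are well formed, are labeled 1, and have the same parameter string $\mathsf{pp}$. Its vote is $(\mathsf{pp},\mu)$ if both names equal μ, and $(\mathsf{pp},*)$ if the names differ.

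If no starred vote is released, the learner returns the hypothesis that accepts a well-formed example exactly when its pair $(\mathsf{pp},\mu)$ lies in $\mathcal V$.

Otherwise it selects the lexicographically first starred vote $(\mathsf{pp},*)$. Given a pair $I$ and a branch $j$, the map $F$ finds a position $k$ where the names differ. The two keys in branch $j$ at that position have heads $\mathbf e_k$ and $\mathbf e_k-\mathbf e_0$. It subtracts the second from the first and refreshes the result, obtaining a key $K$ with head $\mathbf e_0$. The hypothesis is described by $(\mathsf{pp},j,K)$. It accepts a well-formed example with parameter string $\mathsf{pp}$ exactly when $K$ decrypts $c_j$ to $[1]_T$, and it rejects all other examples.

*Privacy.* Fix any $\mathsf{pp}$, whether or not it defines a concept. For all but at most one $j$, the matrix $\mathbf U_j$ is invertible. For such $j$ both keys are clean by Property I, so $K$ is fresh and its law depends only on $(\mathsf{pp},j)$. Changing one example changes one item, so Lemma 1 gives (4).

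An unbounded learner can instead compute $K(\mathbf e_0,\mathbf 0)$ in branch 1 from $\mathsf{pp}$ by taking a discrete logarithm. Its output is a function of $\mathcal V$, so the second term of (4) disappears.

*Accuracy.* Suppose the labels come from $f_{\mathsf{pp}}$. Every vote then contains this $\mathsf{pp}$. Since $\mathbf U'$ is invertible, the name and the ciphertexts of any well-formed example with this parameter string hold the same $m$. By (3), if the starred vote is released, the hypothesis equals $f_{\mathsf{pp}}$. Otherwise it errs only on positive examples whose names were not released.

Let $P$ be the total mass of positive examples, and let $P_1$ be the largest mass of positive examples with a common name. A vote of probability at least $\alpha^2/4$ has expected count at least $8(\tau+\ln(1/\beta))$. By the Chernoff bound, its count exceeds $3\tau$ with probability at least $1-\beta$. There are three cases.

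- If $P-P_1\ge\alpha/2$, the starred vote has probability at least $P(P-P_1)\ge\alpha^2/4$. Once it is released, the error is zero.
- If $P-P_1<\alpha/2\le P_1$, the vote of the heaviest name has probability $P_1^2\ge\alpha^2/4$. Once it is released, the error is below $\alpha/2$.
- Otherwise $P<\alpha$, and every possible output has error below α. ∎

### A.2 Construction II (Theorem 3)

**Proof:** The items are the records. A record $(\mathsf{pp},[\boldsymbol\kappa]_2)$ votes for $\mathsf{pp}$ if it has the correct form and $\tilde{\mathbf y}^\top\boldsymbol\kappa=x_0$. The algorithm selects the lexicographically first released vote, and returns a failure symbol if there is none. The map $F$ draws a random $\mathbf R\in\mathbb Z_q^{4\times2}$ and returns $(j,[\mathbf C]_2,[\boldsymbol\pi]_1)$, where
$$\mathbf C=(\mathbf 0\ \ \boldsymbol\kappa)+\mathbf R\mathbf U_j,\qquad \boldsymbol\pi=\tilde{\mathbf y}^\top\mathbf R .$$
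This satisfies (5). On a sample from the task, all $N>3\tau$ records cast the same vote, so the algorithm succeeds.

If $\mathbf U_j$ is invertible, then $\mathbf C$ is uniform and (5) determines $\boldsymbol\pi$. The law of the output then depends only on $(\mathsf{pp},j)$, and Lemma 1 applies. An unbounded algorithm can compute a key from $\mathsf{pp}$ alone, as before. ∎

## B. Appendix: Hardness Proofs

In each proof below, all reductions have size bounded by one polynomial. Let η be the largest advantage in Assumption 1 of circuits of that size. Each use of (1) changes the expectation of a bounded efficient statistic by at most $\mathrm{poly}(\lambda)\,\eta$. We write $A\approx B$ for $|A-B|\le\mathrm{poly}(\lambda)\sqrt\eta$, and $A\lessapprox B$ for $A\le B+\mathrm{poly}(\lambda)\sqrt\eta$.

Both proofs rest on the following lemma, which concerns a single branch with no proofs attached to its keys.

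**Lemma 2.** *Let $d$ and $N$ be polynomially bounded and $\epsilon=O(\log\lambda)$. Fix lists of heads $H_0,\dots,H_N$ of polynomial length. Suppose some $\mathbf b^*\in\mathbb Z_q^{d+1}$ with $b_0^*=1$ is orthogonal to every head in $H_0$. Draw a random public key, and let $\mathcal K_i$ consist of independent fresh keys with the heads in $H_i$.*

*Let $\mathcal A$ be a randomized polynomial-size circuit that maps $(\mathsf{pk},\mathcal K_0,\dots,\mathcal K_N)$ to a Boolean circuit $g$. Suppose that for every fixed $(\mathsf{pk},\mathcal K_0)$, it is $(\epsilon,\delta)$-differentially private in the database $(\mathcal K_1,\dots,\mathcal K_N)$. Then*
$$\mathbb E\big[g(\mathrm{Enc}(1,\mathbf 0))-g(\mathrm{Enc}(0,\mathbf 0))\big]\ \lessapprox\ 2N\delta .\tag{6}$$

**Proof:** We place hidden marks in the keys. For $0\le i_1,i_2\le N$, let $W(i_1,i_2)$ be the experiment in which the key with head $\boldsymbol\theta$ in $\mathcal K_i$ has tail
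$$\mathbf z=r\mathbf v+(\boldsymbol\theta^\top\mathbf b^*)\,\big(0,\ \mathbb 1\{i\le i_1\},\ \mathbb 1\{i\le i_2\}\big),$$
with an independent $r$ for each key. The keys in $\mathcal K_0$ are never altered, and $W(0,0)$ is the original experiment. Write $\mathbb E_{i_1,i_2}$ for expectation in $W(i_1,i_2)$.

Put $\mathbf w_1=(-a_1,1,0)$ and $\mathbf w_2=(-a_2,0,1)$. For $\ell=1,2$ and every key in $\mathcal K_i$,
$$\mathbf w_\ell^\top\mathbf v=0,\qquad \mathbf w_\ell^\top\mathbf z=(\boldsymbol\theta^\top\mathbf b^*)\,\mathbb 1\{i\le i_\ell\}.\tag{7}$$
Define
$$p_\ell=\mathbb E\big[g(\mathrm{Enc}(1,\sigma\mathbf w_\ell))-g(\mathrm{Enc}(0,\sigma\mathbf w_\ell))\ \big|\ g,\mathsf{pk},a_1,a_2\big]\in[-1,1],$$
where the average is over a random σ and the encryption randomness. Let $\phi(i)=\mathbb E_{i,i}\,p_1$.

*Step 1: each $p_\ell$ ignores the other mark.* We claim that, for all indices,
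$$\mathbb E_{i_1,i_2}\,p_1\approx\mathbb E_{i_1,i_2'}\,p_1,\qquad \mathbb E_{i_1,i_2}\,p_2\approx\mathbb E_{i_1',i_2}\,p_2 .\tag{8}$$
For the first relation, a reduction receives $[a_2]_2$ and, for each key, $[r,a_2r+t]_2$, where $t$ is the mark in the third coordinate. It draws $a_1,\mathbf x,\mathbf y$ itself and computes the public key and all keys by linear operations. It knows $\mathbf w_1$, so it can run $\mathcal A$ and form an unbiased estimate of $p_1$. By (1), it cannot distinguish the two choices of marks. The second relation follows by exchanging the roles of $a_1$ and $a_2$.

*Step 2: directions orthogonal to all keys can be randomized.* Call $(a_1,a_2,\mathsf{pk},\mathcal K_0,\dots,\mathcal K_N)$ the *view*. Let $(\mathbf b,\mathbf w)$ be efficiently computable from $(a_1,a_2)$ and satisfy
$$\mathbf w^\top\mathbf v=0,\qquad \mathbf b^\top\boldsymbol\theta+\mathbf w^\top\mathbf z=0\ \text{ for every issued key.}\tag{9}$$
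Let $(m,\mathbf w')$ be efficiently samplable from $(a_1,a_2)$. We claim that, jointly with the view and for random ρ,
$$\mathrm{Enc}(m,\mathbf w')\quad\text{is indistinguishable from}\quad\mathrm{Enc}(m+\rho b_0,\ \mathbf w'+\rho\mathbf w).\tag{10}$$

A reduction receives $[\xi,s,s\xi+\rho]_1$, where ρ is zero or random. It draws $a_1,a_2$, all tails, and random $\mathbf x',\mathbf y'$, and implicitly sets $(\mathbf x,\mathbf y)=(\mathbf x',\mathbf y')+\xi(\mathbf b,\mathbf w)$. This pair is uniform, and $[\mathbf x]_1,[\mathbf y]_1$ are computable. By (9), ξ cancels from $\mathbf y^\top\mathbf v$ and from all keys, so the whole view is computable. The ciphertext
$$\big[s,\ \ sx_0'+(s\xi+\rho)b_0+m,\ \ s\mathbf y'+(s\xi+\rho)\mathbf w+\mathbf w'\big]_1$$
has the first or the second distribution in (10), according as ρ is zero or random.

*Step 3: the endpoints.* In $W(0,0)$, the direction $(\mathbf 0,\mathbf w_1)$ satisfies (9) by (7). Hence the left side of (6) is $\approx\phi(0)$.

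In $W(N,N)$, the direction $(\mathbf b^*,-\mathbf w_1)$ satisfies (9). So $\mathrm{Enc}(m,\sigma\mathbf w_1)$ is indistinguishable from $\mathrm{Enc}(m+\rho,(\sigma-\rho)\mathbf w_1)$, whose law does not depend on $m$. Hence $\phi(N)\approx0$.

*Step 4: equal marks give equal values.* In $W(i,i)$, the direction $(\mathbf 0,\mathbf w_1-\mathbf w_2)$ satisfies (9). For either $\ell$, the vector $\sigma\mathbf w_\ell+\rho(\mathbf w_1-\mathbf w_2)$ is uniform on $\mathrm{span}(\mathbf w_1,\mathbf w_2)$. Thus $\mathrm{Enc}(m,\sigma\mathbf w_1)$ and $\mathrm{Enc}(m,\sigma\mathbf w_2)$ are indistinguishable jointly with the view.

Given the view and $g$, four new ciphertexts yield a conditionally unbiased estimate $Y\in[-2,2]$ of $p_1-p_2$. Therefore, with further independent ciphertexts,
$$\mathbb E_{i,i}(p_1-p_2)^2=\sum_{m\in\{0,1\}}(2m-1)\,\mathbb E_{i,i}\big[Y g(\mathrm{Enc}(m,\sigma\mathbf w_1))-Y g(\mathrm{Enc}(m,\sigma\mathbf w_2))\big].$$
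Each term compares a bounded efficient statistic on two indistinguishable inputs, so the sum is at most $\mathrm{poly}(\lambda)\,\eta$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{i,i}\,|p_1-p_2|\approx0 .\tag{11}$$

*Step 5: privacy.* Fix $1\le i\le N$. By (8) and (11),
$$\phi(i-1)\approx\mathbb E_{i-1,i}\,p_1,\qquad \phi(i)\approx\mathbb E_{i,i}\,p_2\approx\mathbb E_{i-1,i}\,p_2 .$$
Couple $W(i-1,i)$ and $W(i,i)$ by using the same public key and the same scalars $r$. The two inputs to $\mathcal A$ then differ only in $\mathcal K_i$. Conditionally on these choices, $|p_1-p_2|/2$ is a fixed $[0,1]$-valued function of $g$. Privacy and (11) give
$$\phi(i-1)-\phi(i)\ \lessapprox\ \mathbb E_{i-1,i}|p_1-p_2|\ \le\ e^\epsilon\,\mathbb E_{i,i}|p_1-p_2|+2\delta\ \lessapprox\ 2\delta,$$
since $e^\epsilon$ is polynomially bounded. Summing over $i$ and using Step 3 proves (6). ∎

### B.1 Construction I (Theorem 2)

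**Proof:** Draw a target with $\mathbf U\sim\mathcal U(0)$, $\mathbf U'\sim\mathcal U(1)$, random ζ and independent random public keys. Since $\det\mathbf U_j=j$, this defines a concept in $\mathcal C_D$. To draw an example, choose a uniform bit $m$ and generate the name, the ciphertexts, fresh keys and all proofs honestly. Its label is $m$.

Run the learner on $N$ such examples, and test its hypothesis $h$ on one more example $X$ with bit $m$. By the accuracy assumption,
$$\mathbb P(h(X)=1\mid m=1)-\mathbb P(h(X)=1\mid m=0)\ge2\gamma.\tag{12}$$
We modify this experiment in stages, always using the bits $m$ as the labels.

*Consistency proofs.* Draw $\mathbf U'$ from $\mathcal U(0)$ instead. Honest proofs need only $[\mathbf U']_2$, so the change is indistinguishable by (1). Then simulate all consistency proofs. By Property II, this does not change the distribution.

*Names.* Apart from $[\zeta]_1$, the scalars ζ and $s_0$ now enter the experiment only through the names. By (1), we may replace all $N+1$ names by independent uniform elements of $\mathbb G_1^2$. The keys are generated from the new names as before.

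*Choosing a branch.* In the resulting experiment, let $A_j$ be the probability that $h(X)=1$ when the test example encrypts 1 in branches $1,\dots,j$ and 0 in the others. Its consistency proof is still simulated. By (12), $2\gamma\lessapprox A_D-A_0$. Hence some fixed $j$ satisfies
$$2\gamma/D\ \lessapprox\ A_j-A_{j-1}.\tag{13}$$

*Making that branch singular.* Draw $\mathbf U$ from $\mathcal U(-j)$ instead. By (1), inequality (13) is preserved. Now $\mathbf U_j$ is singular. By Property II, we may simulate the proofs attached to all keys in branch $j$ without changing the distribution.

*Applying Lemma 2.* Let $\mathcal K_1,\dots,\mathcal K_N$ be the lists of branch-$j$ keys of the training examples, and let $\mathcal K_0$ be that of the test example. Let $R$ collect all randomness except for $\mathsf{pk}_j$, these keys, the branch-$j$ test ciphertext and the learner's coins. By averaging, we can fix $R$ so that (13) still holds. This fixes all names, labels, other branches and simulation coins.

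The $i$-th labeled example is now an efficient deterministic function of $(\mathsf{pk}_j,\mathcal K_i)$. Indeed, its branch-$j$ ciphertext needs only $\mathsf{pk}_j$, and the simulated proofs need no witnesses. In the same way, the test example is an efficient function $X(c)$ of $(\mathsf{pk}_j,\mathcal K_0)$ and its branch-$j$ ciphertext $c$.

Let $\mathcal A$ build the training examples, run the learner, and return $g(c)=h(X(c))$. Changing one $\mathcal K_i$ changes one record, so $\mathcal A$ is $(\epsilon,\delta)$-differentially private. If μ is the test name, then $\mathbf b^*=(1,\mu_1,\dots,\mu_d)$ is orthogonal to every head $\mathbf e_k-\mu_k\mathbf e_0$ in $\mathcal K_0$. Lemma 2 and (13) give $2\gamma/D\lessapprox2N\delta$. The error term is negligible under Assumption 1. ∎

### B.2 Construction II (Theorem 4)

**Proof:** Run the algorithm on the distribution given by a random public key and $\mathbf U\sim\mathcal U(0)$. For some fixed $j$, it returns a valid output with branch $j$ with probability at least $\gamma/D$. This event can be checked efficiently from $\mathsf{pp}$. By (1), drawing $\mathbf U$ from $\mathcal U(-j)$ changes its probability by at most $\mathrm{poly}(\lambda)\,\eta$. By averaging, fix such a $\mathbf U$ without decreasing the probability.

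Now $\mathbf U_j(-u_1,1)^\top=\mathbf 0$. For a valid output with branch $j$, put $\boldsymbol\kappa^*=\mathbf C(-u_1,1)^\top$. Then $[\boldsymbol\kappa^*]_2$ is computable from $u_1$, and (5) gives $\tilde{\mathbf y}^\top\boldsymbol\kappa^*=x_0$. So $[\boldsymbol\kappa^*]_2$ is a key with head $\mathbf e_0$. By (3), it decrypts $\mathrm{Enc}(m,\mathbf 0)$ to $[m]_T$.

On such an output, let $\mathcal A$ return the circuit that tests whether a ciphertext decrypts to $[1]_T$. On any other output, let it return the constant circuit 0. This is a post-processing of the private algorithm. Apply Lemma 2 with $d=0$, $\mathbf b^*=(1)$, $H_0$ empty and $H_i=(\mathbf e_0)$ for $i\ge1$. Under Assumption 2 we obtain
$$\frac\gamma D\ \le\ 2N\delta+\mathrm{poly}(\lambda)\,2^{-\lambda^c/2}.$$
Since $D\le2^{\lambda^c/3}$, the last term is $o(1/D)$. Hence $\delta\ge\gamma/(3DN)$ for all large λ. ∎
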